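\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rb}{\overline{r}}
\newcommand{\It}{\mathcal{I}}
\newcommand{\pno}{\mathcal{P}(\lambda)}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Limits of Bounded-Range Importance Sampling for Perfect Simulation of Equal Hard Spheres on a Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moka, Juneja and Mandjes sample the Gibbs hard-sphere model with intensity $\lambda$ and radius $\rb/\lambda^{\eta}$ by inserting spheres one at a time and then applying a rejection test. We ask how far this method can be improved, for equal spheres on the $d$-dimensional torus. We allow every insertion rule of range $\rho$, meaning only that its density is constant at distance more than $\rho$ diameters from the earlier centers. As in their algorithms, likelihood ratios are taken in the order of insertion. Fix $\rho\ge1$ and let $k=2\lfloor\rho/2\rfloor+1$. For $\eta d\ge1$, we prove that the least possible expected number of iterations is $\exp(\Theta(\lambda^{1-k(\eta d-1)}))$. Thus an explicit rule of bounded range has acceptance probability tending to one whenever $\eta d>1$, whereas at $\eta d=1$ every such rule needs exponentially many iterations, for every $\rb$. For $\eta d<1$ and $d\le3$, the optimum is $\exp(\Theta(\lambda^{\eta d}\log\log\lambda))$ for each fixed range. For range one, which includes the original algorithms, we express the optimum through the sphere packing density of $\mathbb{R}^d$.
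\end{abstract}

\section{Introduction}

The Gibbs hard-sphere model is a Poisson collection of spheres conditioned to have no overlaps. The definition suggests a perfect sampler: draw Poisson collections until one has no overlaps. Moka, Juneja and Mandjes \cite{MJM} improve this naive {\it acceptance-rejection} (AR) method by {\it importance sampling} (IS). They insert the spheres sequentially, avoid places that are already blocked, and remove the resulting bias in a final test. For intensity $\lambda$ and radius $\rb/\lambda^\eta$ on $[0,1]^d$, this saves a large factor when $\eta d<2$. Their bound on the number of iterations nevertheless grows exponentially in a power of $\lambda$ throughout that regime.

Their general algorithm leaves a good deal of freedom. One may choose another insertion rule, bound its likelihood ratio more tightly, or split the configuration space and use a different rule on each part. In this paper we determine how much can be gained from these choices when the insertion rules have bounded range.\\

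{\em Literature Review:}
At low density, several other perfect samplers are fast. These include dominated coupling from the past \cite{KM,Hub12}, and the linear-time methods of Guo and Jerrum \cite{GJ} and Anand et al.\ \cite{AGPP}. For recent progress on the extent of the fluid regime, see \cite{GJM}. Huber \cite{Hub20} speeds up AR by applying it recursively to parts of the window. Moka et al.\ \cite{MHSK} use blocking to estimate rare-event probabilities, and prove logarithmic efficiency for the non-overlapping probability in a growing-window regime. The lower bounds in \cite{MJM} are for naive AR and for one coupling method. We know of no earlier lower bound for the IS based sampler or its refinements.

Uniform insertion into the unblocked region is known as random sequential addition. Widom \cite{Wid} observed that it agrees with equilibrium only to the first few orders in the density. Correcting a sequential proposal by looking ahead is a familiar idea in Monte Carlo \cite{LCL} and in random graph generation \cite{BKS}. Our correction comes from a finite iteration of the Mayer--Montroll identity \cite{MM} for a fixed number of particles; see \cite{PT} for convergent expansions in that setting.\\

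{\em Our Contributions:}
We consider spheres of a fixed radius on the torus. A rule of range $\rho$ may use the whole history and unlimited computation. Its only constraint is to treat alike all locations that are more than $\rho$ diameters from every existing center. The cost is the expected number of AR iterations, with likelihood ratios taken in the order of insertion.

\begin{itemize}
\item For range one, we find the asymptotically optimal bound on the likelihood ratio. It is governed by the maximal packing density $\Delta_d$ of $\mathbb{R}^d$. For $1<\eta d<2$, the logarithm of the cost of naive AR is proportional to $2^d$, and \cite{MJM} reduces this factor to $2^d-1$. We show that the best possible factor is $2^d-1/\Delta_d$.

\item For every fixed range $\rho\ge1$, we find the order of the logarithm of the optimal cost when $\eta d\ge1$, and also when $\eta d<1$ if $d\le3$. The threshold $\eta d=2$ for bounded cost can be lowered to $4/3, 6/5, 8/7,\dots$, and the least ranges that achieve these values are $2,4,6,\dots$. No bounded range reaches $\eta d=1$.

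\item At vanishing density and for a given number of spheres, we also find when a rule of range $\rho$ can approximate the target sequence without any rejection. For random sequential addition of about $\lambda$ spheres, the threshold is $\eta d=4/3$.
\end{itemize}

{\em Organization:}
Section~\ref{sec:prel} defines the class of samplers. Section~\ref{sec:block} treats range one, and Section~\ref{sec:range} treats general ranges. Section~\ref{sec:con} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prel}

The parameters $d\ge1$, $\eta>0$ and $\rb>0$ are fixed, and $\lambda\to\infty$. We rescale the unit torus so that the spheres have diameter one. The centers then lie in the torus $\T$ of side $L=\lambda^\eta/(2\rb)$ and volume $V=L^d$, and the Poisson intensity becomes
\[
z=\lambda/V=(2\rb)^d\lambda^{1-\eta d}.
\]
We write $|S|$ for the volume of a region $S$, $B(y)$ for the open ball of radius one around $y$, and $\gamma$ for the volume of this ball. A {\em packing} is a sequence or set of points at mutual distances at least one. The indicator that $\x$ is a packing is $I(\x)$. A packing $\x$ blocks the region $B(\x)=\bigcup_{x\in\x}B(x)$ and leaves $A(\x)=\T\setminus B(\x)$ available.

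Let $W_n(S)=\int_{S^n}I(\x)\dd\x$ and $W_n=W_n(\T)$, with $W_0(S)=1$. Put
\[
Z=\sum_{n\ge0}\frac{z^nW_n}{n!}=e^\lambda\pno,
\]
where $\pno$ is the non-overlapping probability. The hard-sphere model has $n$ spheres with probability $p_n=z^nW_n/(n!\,Z)$. Given $n$, its centers in uniformly random order have density $\pi_n(\x)=I(\x)/W_n$.\\

A {\em sequential proposal} for $n$ spheres is a product
\[
q_n(y_1,\dots,y_n)=\prod_{i=0}^{n-1}q_n(y_{i+1}\mid y_1,\dots,y_i),
\]
in which each factor $q_n(\cdot\mid\x)$ is non-negative and has integral at most one. Missing mass represents an early rejection. The proposal has {\em range} $\rho$ if each $q_n(\cdot\mid\x)$ is constant on the far region
\[
F_\rho(\x)=\{y\in\T:\dist(y,\x)>\rho\},\qquad F_\rho(\varnothing)=\T.
\]
The constant, and all values outside $F_\rho(\x)$, may depend arbitrarily on $\lambda$, $n$ and $\x$. The naive, reference and grid based proposals of \cite{MJM} all have range one. A rule that weights $y$ according to the relative positions of the centers within distance $\rho$ of $y$ has range $\rho$.

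A {\em sampler of range} $\rho$ consists of such proposals and of bounds $\sigma_n$ satisfying
\begin{equation}
\label{eq:env}
I(\x)\le\sigma_nV^nq_n(\x)\quad\text{for almost every }\x\in\T^n.
\end{equation}
An iteration draws $n$ with probability proportional to $\lambda^n\sigma_n/n!$, draws $\x$ from $q_n$, and accepts with probability $I(\x)/(\sigma_nV^nq_n(\x))$. The accepted configuration is a perfect sample, and the expected number of iterations is $Z^{-1}\sum_n\lambda^n\sigma_n/n!$. We require this sum to be finite, but we do not require $\sigma_n\le1$.

Let $\It_\rho(\lambda)$ be the infimum of the expected number of iterations over all samplers of range $\rho$. It is non-increasing in $\rho$. Optimizing separately for each $n$ gives
\begin{equation}
\label{eq:J}
\It_\rho(\lambda)=\sum_{n:\,p_n>0}p_nJ_n,\qquad J_n=\inf_{q_n\text{ of range }\rho}\ \esssup\frac{\pi_n}{q_n}\ \ge 1,
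\end{equation}
where the essential supremum is with respect to $\pi_n$.

\begin{remark}[Partitions are included]
Algorithm~2 of \cite{MJM} splits the configurations of $n$ spheres into countably many parts. Part $l$ has its own proposal $q_{n,l}$ and bound $\sigma_{n,l}$, and \eqref{eq:env} is required only on that part. Put $\sigma_n=\sum_l\sigma_{n,l}$ and $q_n=\sum_l(\sigma_{n,l}/\sigma_n)q_{n,l}$. Then \eqref{eq:env} holds, and the expected number of iterations is unchanged. Moreover, $q_n(\cdot\mid\x)$ is a convex combination of the $q_{n,l}(\cdot\mid\x)$, with weights depending on $\x$. So $q_n$ has range $\rho$ if every $q_{n,l}$ does, and our lower bounds hold for every partition.
\end{remark}

\section{Optimal Importance Sampling by Blocking}
\label{sec:block}

Let $\nu$ be the largest asymptotic number of points per unit volume of a packing of $\mathbb{R}^d$. The sphere packing density is then $\Delta_d=\nu\gamma/2^d$. Define
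\[
n_*=\nu V=\frac{\Delta_d}{\gamma\rb^d}\,\lambda^{\eta d}.
\]
The bound used in \cite{MJM} rests on the fact that each sphere blocks at least its own volume. We show that on average it blocks at least $1/\Delta_d$ times that volume, and that nothing more can be gained at range one.

\begin{theorem}
\label{thm:block}
Let $t=\lambda/n_*$. For all $d\ge1$ and $\eta>0$,
\begin{equation}
\label{eq:block}
\log\It_1(\lambda)=n_*\log(1+t)-\log Z+O\Big(1+\min\{\lambda,n_*\}^{1-1/d}\log(1+t)\Big).
\end{equation}
Up to the error term, this value is attained by uniform insertion into the available region with the bounds
\begin{equation}
\label{eq:sigma}
\sigma_n=\prod_{i=0}^{n-1}\Big(1-\frac{i}{\lceil n_*\rceil}\Big)^+.
\end{equation}
\end{theorem}

With \eqref{eq:sigma}, the proposed number of spheres is binomial with parameters $\lceil n_*\rceil$ and $\lambda/(\lambda+\lceil n_*\rceil)$. The sampler remains valid if $\Delta_d$ is replaced by any upper bound on it.

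\begin{corollary}
\label{cor:block}
In every dimension,
\[
\lim_{\lambda\to\infty}\frac{\log\It_1(\lambda)}{\lambda^{2-\eta d}}=\frac{\gamma\rb^d}{2}\Big(2^d-\frac1{\Delta_d}\Big),\quad\text{if }1<\eta d<2.
\]
If $\eta d<1$, there is a constant $c>0$ such that, for large $\lambda$,
\[
c\,n_*\le\log\It_1(\lambda)\le d\,n_*\log\log\lambda+O(n_*).
\]
\end{corollary}

In the plane, $2^d-1/\Delta_d=4-2\sqrt3/\pi\approx2.897$, against the value $3$ obtained in \cite{MJM}. For $1<\eta d<2$, finer grids, tighter bounds and partitions can therefore reduce that exponent by less than four percent in total.

\section{Importance Sampling with Bounded Range}
\label{sec:range}

\subsection{The Optimal Number of Iterations}

A longer range can change the power of $\lambda$ in the exponent. The next theorem is our main result.

\begin{theorem}
\label{thm:main}
Fix $\rho\ge1$, and let $k$ be the odd integer with $k-1\le\rho<k+1$. If $\eta d\ge1$, then for every $d\ge1$ and $\rb>0$,
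\[
\log\It_\rho(\lambda)=\Theta\big(\lambda z^k\big)=\Theta\big(\lambda^{1-k(\eta d-1)}\big).
\]
In particular, in this regime $\It_\rho(\lambda)$ is bounded if and only if $\eta d\ge1+1/k$, and it tends to one if and only if $\eta d>1+1/k$.
\end{theorem}

Only odd values of $k$ occur, for the following reason. At distances between $s$ and $s+1$ from the existing centers, the true conditional density of the next center differs from its background value by a relative amount of order $z^s$. The difference is an excess for odd $s$ and a deficit for even $s$. A proposal that is constant on the far region can cover an excess only by being raised on that whole region, which costs order $z^s$ per step. A deficit wastes mass only where it occurs. This is a fraction $O(z)$ of the torus, so the cost is only $O(z^{s+1})$.

At $\eta d=1$ the density need not be small. There we use the last few insertions, because the spheres still to come are dilute in the holes left by the others.

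For $\eta d<1$ the obstruction is different. In dimensions up to three, nearly optimal packings have many pairs at almost exactly integer distances. A proposal of bounded range rarely produces such pairs beyond its range.

\begin{theorem}
\label{thm:dense}
Let $d\in\{1,2,3\}$ and $\eta d<1$. For every fixed $\rho\ge1$,
\[
\log\It_\rho(\lambda)=\Theta\big(\lambda^{\eta d}\log\log\lambda\big).
\]
\end{theorem}

For $d=3$, the proof uses Hales's local density inequality and its equality case \cite{Hal05}.

\subsection{A Sampler Attaining the Optimal Order}
\label{sec:alg}

Fix a packing $\x$ and write $A=A(\x)$. Define
\[
R_m(S)=\frac{W_m(A\setminus S)}{W_m(A)},\qquad
\alpha_m=\frac{m\,W_{m-1}(A)}{W_m(A)},\qquad
\alpha_m^{(s)}=\alpha_m\alpha_{m-1}\cdots\alpha_{m-s+1},
\]
with $\alpha_m^{(0)}=1$ and $\alpha_l=0$ for $l\le0$. We abbreviate $R_m(B(y))$ to $R_m(y)$. Suppose that $\x$ lists the first $i$ of $n$ centers, and let $m=n-i-1$. Then
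\begin{equation}
\label{eq:cond}
\pi_n(y\mid\x)=\frac{R_m(y)}{\int_AR_m}\quad(y\in A),\qquad\text{and}\qquad\alpha_l=\frac{l}{\int_AR_{l-1}}\quad(1\le l\le m).
\end{equation}
We approximate $R_m(y)$ by $\sum_{s<k}\alpha_m^{(s)}c_s(y)$. Here $c_s(y)=c_s(B(y))$, where $c_0(S)=1$ and
\begin{equation}
\label{eq:c}
c_s(S)=\sum_{j=1}^s\frac{(-1)^j}{j!}\int_{(S\cap A)^j}I(\uu)\,c_{s-j}(B(\uu))\dd\uu.
\end{equation}
For example, $c_1(y)=-|B(y)\cap A|$. When $A=\T$, the value of $c_s(y)$ does not depend on $y$, and we call it $c_s^\circ$.

Let $k\ge3$ be odd. To approximate the $\alpha_l$, start from $\wh\alpha_l=l/|A|$ and apply $k$ times the simultaneous update
\begin{equation}
\label{eq:update}
\wh\alpha_l\leftarrow l\Big/\sum_{s=0}^{k-1}\wh\alpha_{l-1}^{(s)}\int_Ac_s(y)\dd y.
\end{equation}
The insertion weight is zero on $B(\x)$, and elsewhere it is
\begin{equation}
\label{eq:w}
\wh w(y)=\begin{cases}
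\sum_{s<k}\wh\alpha_m^{(s)}c_s(y),&\text{if }1\le\dist(y,\x)\le k-1,\\[2pt]
\sum_{s<k}\wh\alpha_m^{(s)}c_s^\circ,&\text{if }\dist(y,\x)>k-1.
\end{cases}
\end{equation}
Let $\wh W_n=n!/(\wh\alpha_1\cdots\wh\alpha_n)$, computed with $A=\T$. For $n\le2\lambda$ take $\sigma_n=V^{-n}\wh W_n\exp(C_0n(n/V)^k)$, where $C_0$ is a constant. For $n>2\lambda$ take $\sigma_n=1$.

\begin{algorithm}
\caption{Look-ahead AR sampler of range $k-1$}
\label{alg:main}
\begin{algorithmic}[1]
\Repeat
\State Draw $n$ with probability proportional to $\lambda^n\sigma_n/n!$
\If{$n\le2\lambda$}
\State Build $\x$ by $n$ insertions, each with density proportional to \eqref{eq:w}
\Else
\State Let $\x$ consist of $n$ independent uniform points
\EndIf
\State Accept with probability $I(\x)/(\sigma_nV^nq_n(\x))$, where $q_n$ is the density just used
\Until{$\x$ is accepted}
\State \Return $\x$
\end{algorithmic}
\end{algorithm}

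\begin{proposition}
\label{prop:alg}
Let $k\ge3$ be odd and $\eta d>1$. If $C_0=C_0(d,k)$ is large enough, then for large $\lambda$ Algorithm~\ref{alg:main} is a perfect sampler of range $k-1$. Its expected number of iterations is $\exp(O(\lambda z^k))$.
\end{proposition}

\begin{remark}[Work per insertion]
A new center changes the functions $c_s$ only within a bounded distance of itself, and there they depend on a bounded number of centers. The integrals in \eqref{eq:update} and the normalizing constant of \eqref{eq:w} can therefore be updated locally. Only a bounded number of the $\wh\alpha_l$ are needed at each step. Since $\wh w=1+O(z)$ on $A$, a center can be drawn by rejection in $O(1)$ expected trials. An insertion thus takes $O(1)$ expected arithmetic operations, neighbor searches and evaluations of volumes of semialgebraic sets of bounded description. We do not analyze the bit complexity of these evaluations.
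\end{remark}

\subsection{Approximation Without Rejection}

The cost $J_n$ depends on the worst configuration. If we ask only for accuracy on typical configurations, the thresholds move and the parity effect disappears.

\begin{theorem}
\label{thm:approx}
Fix $\rho\ge1$ and let $j=\lfloor\rho\rfloor$. Suppose that $n\to\infty$ and $n/V\to0$, and put $\tau=n(n/V)^{2j+1}$. There are constants $c,C>0$, depending only on $d$ and $\rho$, with the following properties.
\begin{itemize}
\item[(i)] Some probability density $q_n$ of range $j$ satisfies $\int\pi_n^2/q_n\le e^{C\tau}$. For $j=1$, uniform insertion into the available region does so.
\item[(ii)] If $\tau\to\infty$, then any proposals $q_n$ of range $\rho$ satisfy $q_n\le e^{-c\tau}\pi_n$ on a set whose $\pi_n$-probability tends to one.
\end{itemize}
\end{theorem}

So the least total variation distance between $\pi_n$ and a law of range $\rho$ on sequences tends to zero if $\tau\to0$, and to one if $\tau\to\infty$. With $n$ of order $\lambda$, Theorems~\ref{thm:main} and \ref{thm:approx} give the following critical values of $\eta d$.

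\begin{center}
\begin{tabular}{l|ccccc}
Range $\rho$ & $[1,2)$ & $[2,3)$ & $[3,4)$ & $[4,5)$ & $[5,6)$\\ \hline
Perfect sampling in $O(1)$ iterations & $2$ & $4/3$ & $4/3$ & $6/5$ & $6/5$\\
Approximation without rejection & $4/3$ & $6/5$ & $8/7$ & $10/9$ & $12/11$
\end{tabular}
\end{center}

\section{Conclusion}
\label{sec:con}

For equal spheres on the torus and $1<\eta d<2$, blocking alone can improve on \cite{MJM} only in the constant of the exponent. Looking ahead by a bounded distance removes the exponential cost in this entire regime. It cannot do so at $\eta d=1$, nor at $\eta d<1$ when $d\le3$.

For $\eta d<1$ and $d\ge4$, we have an exponential lower bound only at range one, and it differs from our upper bound by a factor $\log\log\lambda$ in the exponent. Our lower bounds concern a class of algorithms. They do not cover proposals that sweep the torus in a spatial order, or recursive rejection as in \cite{Hub20}. Apart from Remark~\ref{rem:sym} below, they do not cover likelihood ratios averaged over all insertion orders. Random radii also remain to be treated.

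\appendix
\section{Proofs}
\label{sec:proofs}

Throughout, $\lambda$ is large. The positive constants $c,C$ depend only on the fixed parameters and may change from line to line. We begin with two lemmas, in the notation of Section~\ref{sec:alg}.

Let $\chi$ be the indicator of $B(0)$. For $s\ge1$, put $\psi_s=\chi^{*s}*\mathbf{1}_{B(\x)}$, where $*$ denotes convolution. If $\x$ has $i$ points, then
\begin{equation}
\label{eq:psi}
0\le\psi_s\le\gamma^s,\qquad\int_\T\psi_s\le\gamma^{s+1}i,\qquad\psi_s(y)=0\ \text{ if }\dist(y,\x)\ge s+1.
\end{equation}
Also $\psi_s(y)\ge\chi^{*(s+1)}(y-x)$ for each $x\in\x$, and $\chi^{*(s+1)}$ is continuous and positive on the open ball of radius $s+1$. Hence, for each $\rho'<s+1$,
\begin{equation}
\label{eq:psipos}
\psi_s(y)\ge c(\rho')>0\quad\text{if }\dist(y,\x)\le\rho'.
\end{equation}

\begin{lemma}
\label{lem:exp}
Suppose that $a=m/|A|\le1/(2\gamma)$. Then
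\begin{equation}
\label{eq:alpha}
\frac{l}{|A|}\le\alpha_l\le\frac{l}{|A|-l\gamma}\le2a\qquad(1\le l\le m).
\end{equation}
For every $s\ge0$ and $y\in\T$, we have $c_s(y)=O(1)$ and
\begin{equation}
\label{eq:expa}
R_m(y)=\sum_{l=0}^s\alpha_m^{(l)}c_l(y)+O(a^{s+1}).
\end{equation}
If $s\ge1$ and $\dist(y,\x)\ge s$, then
\begin{equation}
\label{eq:expb}
R_m(y)=r_s+(-1)^{s+1}\alpha_m^{(s)}\psi_s(y)+O(a^{s+1}),\qquad\text{where } r_s=\sum_{l=0}^s\alpha_m^{(l)}c_l^\circ.
\end{equation}
The implied constants depend only on $d$ and $s$.
\end{lemma}

\begin{proof}
A packing of $l-1$ points in $A$ leaves a volume between $|A|-l\gamma$ and $|A|$ for one more point. This gives \eqref{eq:alpha}.

The number $R_m(S)$ is the probability that a uniform packing of $m$ points in $A$ avoids $S$. Inclusion--exclusion gives
\begin{equation}
\label{eq:MM}
R_m(S)=1+\sum_{j=1}^m\frac{(-1)^j}{j!}\,\alpha_m^{(j)}\int_{(S\cap A)^j}I(\uu)\,R_{m-j}(B(\uu))\dd\uu.
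\end{equation}
By the Bonferroni inequalities, dropping the terms with $j>s$ causes an error of at most $(2a|S|)^{s+1}$.

We prove \eqref{eq:expa} by induction on $s$, for general $S$ in place of $B(y)$, with constants that also depend on an upper bound for $|S|$. The case $s=0$ is the Bonferroni bound. For $s\ge1$, drop the terms with $j>s$ from \eqref{eq:MM}. In the $j$th term, expand $R_{m-j}(B(\uu))$ to order $s-j$, noting that $|B(\uu)|\le s\gamma$. The total error is $O(a^{s+1})$. Since $\alpha_m^{(j)}\alpha_{m-j}^{(l-j)}=\alpha_m^{(l)}$, the coefficient of $\alpha_m^{(l)}$ is the one defined in \eqref{eq:c}. The same induction bounds the $c_s$.

Now unroll \eqref{eq:c}. This writes $c_l(y)$ as a sum over compositions $l=j_1+\dots+j_g$. Each term is an integral over $g$ generations of points of $A$, of sizes $j_1,\dots,j_g$. The first generation lies in $B(y)$, and each later point is at distance less than one from the preceding generation. So the $b$th generation is at distance less than $b$ from $y$.

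If $\dist(y,\x)\ge l+1$, the restriction to $A$ has no effect, and $c_l(y)=c_l^\circ$. If $\dist(y,\x)\ge s$, this applies to every $l<s$. For $l=s$, the restriction affects only the last point of the composition $1+\dots+1$. That term equals $(-1)^s(\chi^{*s}*\mathbf{1}_A)(y)$. Therefore $c_s(y)-c_s^\circ=(-1)^{s+1}\psi_s(y)$, and \eqref{eq:expb} follows.
\end{proof}

\begin{lemma}
\label{lem:step}
Let $k$ be odd and $1\le\rho<k+1$, and put $H(\x)=\{y:\dist(y,\x)\ge k+1\}$. There are $c,\varepsilon_0>0$, depending only on $d,k,\rho$, with the following property. Let $\x$ be a packing of $i\ge1$ points and let $m=n-i-1$. If $|H(\x)|\ge hV$ and $2k\le m\le\varepsilon_0hV$, then every proposal of range $\rho$ satisfies
\[
M:=\esssup_y\frac{\pi_n(y\mid\x)}{q_n(y\mid\x)}\ge1+c\,h\,(m/V)^k.
\]
\end{lemma}

\begin{proof}
Write $\pi$ and $q$ for the two conditional densities, and $F=F_\rho(\x)$. We may assume $M<\infty$. Then $Mq\ge\pi$ almost everywhere. As $q$ is constant on $F$, we also have $Mq\ge\esssup_F\pi$ on $F$. Integration gives
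\begin{equation}
\label{eq:flat}
M\ge1+\int_F\Big(\esssup_F\pi-\pi(y)\Big)\dd y.
\end{equation}
Fix $\rho'$ with $\max\{\rho,k\}<\rho'<k+1$, and let
\[
G=\{y:\max\{\rho,k\}<\dist(y,\x)<\rho'\}.
\]
This set is open. It is non-empty because $\x$ and $H(\x)$ are non-empty and $\T$ is connected. Both $G$ and $H(\x)$ lie in $F$.

We have $m/V\le a\le\varepsilon_0$, and \eqref{eq:alpha} gives $\alpha_m^{(k)}\ge(a/2)^k$. Apply \eqref{eq:expb} with $s=k$, where the sign is positive. By \eqref{eq:psi} and \eqref{eq:psipos},
\[
R_m\ge r_k+ca^k-Ca^{k+1}\ \text{ on }G,\qquad R_m\le r_k+Ca^{k+1}\ \text{ on }H(\x).
\]
For small $\varepsilon_0$, these bounds differ by at least $ca^k/2$. Since $\int_AR_m\le V$, the integrand in \eqref{eq:flat} is at least $ca^k/(2V)$ on $H(\x)$. It is non-negative almost everywhere on $F$, so the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}

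A proposal of range one satisfies $q_n(y\mid\x)\le1/|A(\x)|$ for almost every $y\in A(\x)$, with equality for uniform insertion. The least admissible bound in \eqref{eq:env} is therefore
\begin{equation}
\label{eq:sigmastar}
\sigma_n^*=\esssup_{\text{packings }(y_1,\dots,y_n)}\ \prod_{i=0}^{n-1}\Big(1-\frac{|B(y_1,\dots,y_i)|}{V}\Big),
\end{equation}
with $\sigma_n^*=0$ if $W_n=0$. Thus $Z\,\It_1(\lambda)=\sum_n\lambda^n\sigma_n^*/n!$.\\

\noindent{\bf Upper Bound:}
We use a standard averaging argument. Let $\x$ be a packing of $i$ points in $\T$, extended periodically to $\mathbb{R}^d$. Take a periodic packing with $\nu'$ points per unit volume and translate it uniformly at random. Delete its points in $B(\x)$ and add the points of $\x$. The result is a packing, and its expected density gives
\[
\frac iV+\nu'\Big(1-\frac{|B(\x)|}{V}\Big)\le\nu.
\]
Letting $\nu'\to\nu$ yields
\begin{equation}
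\label{eq:blocked}
|B(\x)|/V\ge i/n_*.
\end{equation}
So the bounds \eqref{eq:sigma} are admissible. For them,
\[
\sum_n\frac{\lambda^n\sigma_n}{n!}=\Big(1+\frac{\lambda}{\lceil n_*\rceil}\Big)^{\lceil n_*\rceil}\le(1+t)^{n_*+1}.
\]

\noindent{\bf Lower Bound:}
Averaging over translates also shows that a cube of side $s$ contains a packing of at least $\nu s^d$ points. Let $P$ be a Euclidean packing of maximal cardinality in $[0,L-2]^d$. For $1\le s\le L-1$, at least $\nu(s-1)^d$ points of $P$ lie in $[0,s)^d$. Otherwise we could replace those points by a larger packing in $[0,s-1]^d$.

List $P$ in increasing order of the largest coordinate. For $i\le\nu(L-2)^d$, the first $i$ points then lie in a cube of side $(i/\nu)^{1/d}+1$. Dilate $P$ by the factor $(L-3/2)/(L-2)$, which makes all distances in $\T$ greater than one. Every sufficiently small perturbation $(y_1,y_2,\dots)$ of the dilated list is a packing of $\T$, and
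\begin{equation}
\label{eq:cube}
\frac{|B(y_1,\dots,y_i)|}{V}\le\frac{((i/\nu)^{1/d}+4)^d}{V}\le\frac{i+Ci^{1-1/d}}{n_*}\qquad(1\le i\le\nu(L-2)^d).
\end{equation}

Let $b=\min\{\lambda,n_*\}$ and $n'=\lfloor n_*-C'b^{1-1/d}\rfloor$, where $C'$ is a large constant. Every $n\le\min\{2\lambda,n'\}$ satisfies $n\le\nu(L-2)^d$. Indeed, if $4\lambda\le n_*$ then $n\le n_*/2$. Otherwise $b\ge n_*/4$, and the claim follows from the choice of $C'$.

For such $n$ we have $n\le2b$, so \eqref{eq:sigmastar} and \eqref{eq:cube} give $\sigma_n^*\ge\prod_{i<n}\big((n'-i)/n_*\big)$. Hence
\[
Z\,\It_1(\lambda)\ge\sum_{n\le2\lambda}\binom{n'}{n}t^n\ge\frac12(1+t)^{n'}.
\]
The last step is Markov's inequality for a binomial variable with mean $n't/(1+t)\le\lambda$. The two bounds prove \eqref{eq:block}. \qed

\subsection{Proof of Corollary~\ref{cor:block}}

\noindent{\bf Case $1<\eta d<2$.}
Here $t\to0$ and $\lambda t\to\infty$. So $n_*\log(1+t)=\lambda-(1+o(1))\lambda t/2$, and the error term in \eqref{eq:block} is $o(\lambda t)$. Theorem~1 of \cite{MJM} gives
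\[
\log Z=\lambda-(1+o(1))\,\frac{\gamma(2\rb)^d}{2}\lambda^{2-\eta d}.
\]
Since $\lambda t=\gamma\rb^d\lambda^{2-\eta d}/\Delta_d$, the stated limit follows.\\

\noindent{\bf Case $\eta d<1$.}
Now $t=z/\nu$ grows like a power of $\lambda$, and the error term in \eqref{eq:block} is $o(n_*)$.

For the upper bound we use the classical cell estimate; see, for example, \cite{Fis}. Let $\theta=1/\log\lambda$. The cube $[0,L-2]^d$ contains $n\ge(1-O(\theta))n_*$ points at mutual distances at least $1+2\theta$. Moving each of them by less than $\theta$ leaves a packing of $\T$. Thus $Z\ge(z\gamma\theta^d)^n$, and so
\begin{equation}
\label{eq:cell}
\log Z\ge n_*\big(\log z-d\log\log\lambda-O(1)\big).
\end{equation}
Substituting in \eqref{eq:block} gives the upper bound.

For the lower bound, \eqref{eq:blocked} gives $W_{m+1}\le V(1-m/n_*)^+W_m$ for all $m$. Lemma~\ref{lem:exp} with $\x=\varnothing$ and $s=1$ gives, for small $m/V$,
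\begin{equation}
\label{eq:ratio}
\frac{W_{m+1}}{VW_m}\le1-\frac{\gamma m}{V}+C\Big(\frac mV\Big)^2.
\end{equation}
The Minkowski--Hlawka bound $\Delta_d\ge2^{1-d}$ says that $\nu\gamma\ge2$. So for a small constant $\varepsilon<\nu$ and $m\le\varepsilon V$, the right side of \eqref{eq:ratio} is at most $(1-m/n_*)(1-m/(2n_*))$. It follows that $W_n/V^n\le e^{-cV}\sigma_n$ for $n\ge\varepsilon V$, with $\sigma_n$ as in \eqref{eq:sigma}. Therefore
\[
Z\le e^{-cV}(1+t)^{n_*+1}+(ez/\varepsilon)^{\varepsilon V}.
\]
The second term bounds $\sum_{n\le\varepsilon V}\lambda^n/n!$. It is smaller than the first because $\varepsilon<\nu$ and $z\to\infty$. Now \eqref{eq:block} gives $\log\It_1(\lambda)\ge cn_*$. \qed

\begin{remark}
\label{rem:sym}
At range one and for $1<\eta d<2$, averaging $q_n$ over all orders does not change the power of $\lambda$ in the exponent. Let $\lambda/2\le n\le2\lambda$, and take the first $n$ points of a configuration in \eqref{eq:cube}. Any $i$ of them block a volume of at most $\gamma\min\{i,(1+o(1))n/2\}$, because $\nu\gamma\ge2$. So in every order,
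\[
V^nq_n\le\exp\big((3/8+o(1))\gamma n^2/V\big).
\]
By \eqref{eq:ratio}, $V^n\pi_n\ge\exp((1/2-o(1))\gamma n^2/V)$. These values of $n$ carry almost all the mass of $(p_n)$, by \eqref{eq:tail} below. The cost is therefore still at least $\exp(c\lambda z)$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:alg}}

Since $W_n\ge\prod_{i<n}(V-i\gamma)$ for $n\le2\lambda$, we have $Z\ge\frac12e^{\lambda-C\lambda z}$. As $z\to0$, Chernoff's bounds for the Poisson distribution give
\begin{equation}
\label{eq:tail}
\sum_{n\notin[\lambda/2,\,2\lambda]}p_n\le\frac1Z\sum_{n\notin[\lambda/2,\,2\lambda]}\frac{\lambda^n}{n!}\le e^{-c\lambda}.
\end{equation}

Let $n\le2\lambda$ and $u=n/V$. At every step $|A|\ge V/2$, so $a\le2u$. By \eqref{eq:alpha}, the initial values $\wh\alpha_l$ have relative error $O(u)$. Suppose that the relative error is $O(u^p)$ before an update. By \eqref{eq:expa}, the denominator in \eqref{eq:update} then equals $\int_AR_{l-1}$ up to a relative error $O(u^{p+1}+u^k)$. By \eqref{eq:cond}, the final values therefore satisfy $\wh\alpha_l=\alpha_l(1+O(u^k))$. In particular, since $\alpha_1\cdots\alpha_n=n!/W_n$ when $A=\T$,
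\begin{equation}
\label{eq:What}
\wh W_n=W_n\exp(O(nu^k)).
\end{equation}

Write $F=F_{k-1}(\x)$. Apply \eqref{eq:expa} on $A\setminus F$ and \eqref{eq:expb} on $F$, both with the even value $s=k-1$. This gives
\[
\wh w=R_m+\alpha_m^{(k-1)}\psi_{k-1}\mathbf{1}_F+O(u^k)\quad\text{on }A.
\]
The middle term is non-negative. By \eqref{eq:psi}, its integral is at most $Cu^{k-1}n=Cu^kV$. Also $R_m=1+O(u)$. Hence
\[
R_m\le(1+Cu^k)\,\wh w\ \text{ on }A,\qquad\int_A\wh w\le(1+Cu^k)\int_AR_m.
\]
So $\pi_n(y\mid\x)\le(1+Cu^k)\,q_n(y\mid\x)$ at every step, and $\pi_n\le e^{Cnu^k}q_n$.

With \eqref{eq:What}, this proves \eqref{eq:env} when $C_0$ is large. It also shows that $\sigma_n\le V^{-n}W_ne^{C\lambda z^k}$ for $n\le2\lambda$. By \eqref{eq:tail}, the expected number of iterations is at most $e^{C\lambda z^k}+e^{-c\lambda}$. This is $\exp(O(\lambda z^k))$, because $\lambda z^k$ is a constant times a power of $\lambda$. \qed

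\subsection{Proof of Theorem~\ref{thm:main}}

\noindent{\bf Upper Bounds:}
If $\eta d=1$, naive AR gives $\It_\rho(\lambda)\le e^\lambda/Z\le e^\lambda$. If $\eta d>1$ and $k\ge3$, use Proposition~\ref{prop:alg}. If $\eta d>1$ and $k=1$, the uniform proposal gives $J_n\le V^n/W_n\le e^{C\lambda z}$ for $n\le2\lambda$, and \eqref{eq:tail} bounds the remaining terms.\\

\noindent{\bf Lower Bounds:}
The ratio $\pi_n/q_n$ is the product of the one-step ratios. Each has essential supremum at least one, since $q_n(\cdot\mid\x)$ has integral at most one.

Suppose that at step $i$ the essential supremum is at least $M_i$ for every history under consideration. For any $\theta<1$, the ratio at that step then exceeds $\theta M_i$ with positive conditional probability under $\pi_n$. Hence it does so at all the steps simultaneously with positive probability. Letting $\theta\to1$ shows that the bounds $M_i$ may be multiplied.\\

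\noindent{\bf Case $\eta d>1$.}
Let $\lambda/2\le n\le2\lambda$. Since $n/V\to0$, every history satisfies $|H(\x)|\ge V/2$. Lemma~\ref{lem:step} applies at each step with $1\le i\le n/2$, and there $m/V\ge cz$. Thus $\log J_n\ge c\lambda z^k$. By \eqref{eq:J}, Jensen's inequality and \eqref{eq:tail},
\[
\log\It_\rho(\lambda)\ge\sum_np_n\log J_n\ge c\lambda z^k.
\]

\noindent{\bf Case $\eta d=1$.}
Now $z$ is a constant. Let $\mathbf X$ be a sample of the hard-sphere model and $N$ its size. For any region $S$, ignoring all constraints on the points in $S$ shows that $\mathbf X$ avoids $S$ with probability at least $e^{-z|S|}$. Hence $\mathbb E|H(\mathbf X)|\ge hV$, where $h=\exp(-z\gamma(k+1)^d)$. As $|H(\mathbf X)|\le V$,
\begin{equation}
\label{eq:holes}
\mathbb P\big(|H(\mathbf X)|\ge hV/2\big)\ge h/2.
\end{equation}

Place $\lfloor L/2\rfloor^d$ balls of radius $1/2$ with centers at least two apart. Allowing at most one point in each gives $Z\ge(1+z\gamma2^{-d})^{\lfloor L/2\rfloor^d}\ge e^{cV}$. Also $\sum_{n\le\varepsilon V}\lambda^n/n!\le(ez/\varepsilon)^{\varepsilon V}$ for $\varepsilon\le z$. So $\mathbb P(N<\varepsilon V)\to0$ for a small constant $\varepsilon>0$.

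Choose $0<\varepsilon'<\varepsilon$ with $\varepsilon'\gamma(k+1)^d\le h/4$ and $\varepsilon'\le\varepsilon_0h/4$, and put $m_0=\lfloor\varepsilon'V\rfloor$. For $n\ge\varepsilon V$, let $E_n$ be the event that the first $n-m_0$ centers satisfy $|H|\ge hV/2$. The proposal gives these histories total mass at most one. So on $E_n$, the product of the first $n-m_0$ ratios has essential supremum at least $\pi_n(E_n)$.

Each further center reduces $|H|$ by at most $\gamma(k+1)^d$. On $E_n$, all later histories therefore satisfy $|H|\ge hV/4$. Lemma~\ref{lem:step} gives a factor $1+c$ at each step with $m_0/2\le m<m_0$. Consequently $J_n\ge\pi_n(E_n)e^{cV}$.

Removing centers enlarges $H$. Thus, given $N=n$, the event $E_n$ contains the event in \eqref{eq:holes}. Summing over $n$, we obtain
\[
\It_\rho(\lambda)\ge e^{cV}\sum_{n\ge\varepsilon V}p_n\pi_n(E_n)\ge\big(h/2-o(1)\big)e^{cV}.
\]
Since $V=\lambda/z$, the proof is complete. \qed

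\subsection{Proof of Theorem~\ref{thm:dense}}

By a {\em close packing} we mean the triangular lattice if $d=2$, and a densest stacking of triangular layers if $d=3$. Its {\em kissing arrangements} are the regular hexagon if $d=2$, and the face-centered cubic and hexagonal close-packed arrangements of twelve neighbors if $d=3$. A packing is {\em saturated} if no point can be added to it. We use the following published facts about saturated packings of $\mathbb{R}^d$, in our scaling.

\begin{itemize}
\item[(a)] If $d=2$, every Voronoi cell has area at least $1/\nu$. Equality holds only for the regular hexagon of inradius $1/2$ \cite{FT}.

\item[(b)] If $d=3$, the Voronoi volumes can be corrected by terms whose sum over a ball of radius $r\ge1$ is at most $Cr^2$, so that each corrected volume is at least $1/\nu$. The corrected volume is a continuous function on a compact space of local configurations, called decomposition stars. It equals $1/\nu$ only if the other centers within distance $1.255$ form a kissing arrangement \cite[Section~1]{Hal05}.

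\item[(c)] A non-empty packing in which every point is surrounded by a kissing arrangement is a close packing. This is immediate for $d=2$; for $d=3$ see \cite[Section~1.3]{Hal12}.
\end{itemize}

\begin{lemma}
\label{lem:stab}
Let $d\le3$ and let $\ell\ge1$ be an integer. There is a constant $C$ such that the following holds for large $L$ and all $\varepsilon,\delta\in(0,1)$. In a packing of $\T$ with at least $(1-\varepsilon)n_*$ points, all but $C\varepsilon V/\delta$ points have a {\em partner}, that is, a point of the packing at a distance in $[\ell-\delta,\ell+\delta]$.
\end{lemma}

\begin{proof}
For $d=1$, the gaps between consecutive spheres sum to at most $\varepsilon V$. The $\ell$th successor of a point is a partner unless the $\ell$ gaps in between sum to more than $\delta$. Markov's inequality gives the claim.

Let $d\in\{2,3\}$. Saturating the packing adds at most $\varepsilon n_*$ points, and each added point is a partner of a bounded number of others. So we may assume that the packing is saturated.

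Apply (a) or (b) to its periodic extension. We obtain an excess $e(x)\ge0$ at each point, namely the (corrected) Voronoi volume minus $1/\nu$, and $\sum_xe(x)\le\varepsilon V$. By compactness and the equality cases, the neighbors of $x$ approach a kissing arrangement as $e(x)\to0$.

Fix a small constant $\delta_0$. Call $x$ {\em good} if, within distance $\ell+10$ of $x$, the packing matches a close packing up to displacements of size $\delta_0$. There are constants $r_0,c_0>0$ such that $x$ is good whenever $e<c_0$ at all points within distance $r_0$ of $x$. Otherwise, a local limit of counterexamples with $r_0\to\infty$ and $c_0\to0$ would contradict (c). Hence all but $C\varepsilon V$ points are good.

A close packing tiles space by regular cells with unit edges. These are triangles if $d=2$, and tetrahedra and octahedra if $d=3$. Around a good point, this gives a tiling by slightly deformed cells with vertices in our packing. The cells are determined by the graph of pairs at distance less than $1.25$, so the tilings around different good points are consistent.

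Each regular cell is infinitesimally rigid, and its number of edges ($3$, $6$ or $12$) equals its number of degrees of freedom. By the inverse function theorem, the shape of a nearby cell is a smooth function of its edge lengths. By symmetry and scaling, the partial derivatives of the volume at the regular cell are equal and positive. For small $\delta_0$, a cell with edge lengths $1+g_e\ge1$ therefore has volume at least the regular volume plus $c\sum_eg_e$.

Share the volume of each cell equally among its vertices. A good point is a vertex of six triangles, or of eight tetrahedra and six octahedra. For regular cells its share would be exactly $1/\nu$. Its actual share is thus at least $1/\nu+c\,g(x)$, where $g(x)$ is the sum of $g_e$ over the edges at $x$. The shares total at most $V$, and there are at least $\nu V-C\varepsilon V$ good points. Therefore
\[
\sum_{x\text{ good}}g(x)\le C\varepsilon V.
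\]

Let $c_1>0$ be a small constant. For all but $C\varepsilon V/\delta$ points $x$, every point within distance $\ell+10$ of $x$ is good and has $g\le c_1\delta$. In the matching close packing, $x$ starts a straight row of $\ell$ unit edges. The two ends of this row are joined by a bounded chain of cells along it, in which consecutive cells share a facet. Each deformed cell in the chain is within $O(c_1\delta)$ of a regular one. Following the chain shows that the two ends are at distance $\ell+O(c_1\delta)$. For small $c_1$, the other end is a partner of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The upper bound follows from $\It_\rho\le\It_1$ and Corollary~\ref{cor:block}.

For the lower bound, put $\varepsilon=(\log\lambda)^{-1/2}$, $\delta=(\log\lambda)^{-1/4}$ and $\ell=\lfloor\rho\rfloor+2$. We have
\[
\sum_{n<(1-\varepsilon)n_*}\frac{\lambda^n}{n!}\le z^{(1-\varepsilon)n_*}e^V=o(Z),
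\]
by \eqref{eq:cell}. So it suffices to bound $J_n$ from below when $(1-\varepsilon)n_*\le n\le n_*$ and $p_n>0$.

Choose a constant $\theta\in(0,1)$ so small that $|F_\rho(\x)|\ge V/2$ whenever $\x$ has at most $\theta n$ points. Call one of the first $\lfloor\theta n\rfloor$ insertions a {\em hit} if the new center lies in $F_\rho(\x)$ and has a partner in $\x$.

At these steps, a proposal of range $\rho$ has density at most $2/V$ on $F_\rho(\x)$. The locations with a partner in $\x$ have volume at most $Cn\delta$. Each step is therefore a hit with conditional probability at most $C\delta$. For a constant $b>0$, the sequences with at least $bn$ hits thus have $q_n$-mass at most $2^n(C\delta)^{bn}$.

Under $\pi_n$, the order of the centers is uniform given their set. By Lemma~\ref{lem:stab}, all but $o(n)$ centers $x$ have a partner $x'$, which is at distance more than $\rho$ from $x$. A bounded number of other centers lie within distance $\rho$ of $x$. With probability bounded away from zero, none of them is among the first $\lfloor\theta n\rfloor$ centers, while $x'$ and $x$ both are, in that order. In this case $x$ is a hit.

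The expected number of hits under $\pi_n$ is therefore at least $2bn$, for some constant $b>0$. So there are at least $bn$ hits with $\pi_n$-probability at least $b$. Comparing the two masses gives
\[
J_n\ge b\,2^{-n}(C\delta)^{-bn}\ge\exp(c\,n\log\log\lambda).
\]
The theorem follows from \eqref{eq:J}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

Put $u=n/V$. At every step, $|A|\ge V/2$ and $a\le2u$.\\

\noindent{\bf Part (i).}
Insert with density proportional to $w$, where $w=R_m$ on $A\setminus F_j(\x)$ and $w=r_j$ on $F_j(\x)$. For $j=1$ this is uniform insertion. By \eqref{eq:expb} and \eqref{eq:psi},
\[
\int_A(R_m-w)^2\le Cu^{2j}n+Cu^{2j+2}V\le Cu^{2j+1}V.
\]
Both $R_m$ and $w$ equal $1+O(u)$ on $A$. Expanding $R_m^2=(w+(R_m-w))^2$ gives
\[
\int_A\frac{\pi_n(y\mid\x)^2}{q_n(y\mid\x)}\dd y
=\frac{\int_Aw\,\int_AR_m^2/w}{(\int_AR_m)^2}
\le1+\frac{\int_Aw\,\int_A(R_m-w)^2/w}{(\int_AR_m)^2}
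\le1+Cu^{2j+1}.
\]
Integrating out the centers in reverse order proves (i).\\

\noindent{\bf Part (ii).}
For a history $\x$ of $i$ centers, let
\[
h_i=\frac12\int_\T\Big(\sqrt{\pi_n(y\mid\x)}-\sqrt{q_n(y\mid\x)}\Big)^2\dd y.
\]
Then $\int\sqrt{\pi_n(y\mid\x)q_n(y\mid\x)}\dd y\le e^{-h_i}$. The usual product argument for Hellinger integrals, again in reverse order, gives
\begin{equation}
\label{eq:hell}
\mathbb E_{\pi_n}\Big[\sqrt{q_n/\pi_n}\,\exp\Big(\sum_ih_i\Big)\Big]\le1.
\end{equation}

Call a center {\em isolated} if none of the other $n-1$ centers is within distance $2j+2$ of it. Given the others, a center is uniform on a set of volume at least $V/2$. It therefore fails to be isolated with probability $O(u)$. So the event $E$ that at least $7n/8$ centers are isolated has $\pi_n$-probability tending to one.

Let $n/4\le i\le n/2$, so that $a$ is of order $u$. Fix $\rho'\in(\rho,j+1)$ and put
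\[
G=\{y:\rho<\dist(y,\x)<\rho'\},\qquad H=\{y:\dist(y,\x)\ge j+1\}.
\]
We have $|H|\ge V/2$. On $E$, at least $n/8$ centers of $\x$ are isolated. They contribute disjoint shells to $G$, so $|G|\ge cn$.

By \eqref{eq:expb} with $s=j$, together with \eqref{eq:psi} and \eqref{eq:psipos}, the values of $\sqrt{\pi_n(\cdot\mid\x)}$ on $G$ and those on $H$ are separated by a gap of at least $cu^j/\sqrt V$. The function $\sqrt{q_n(\cdot\mid\x)}$ is constant on $G\cup H$. It must therefore miss by at least half the gap throughout one of the two sets. Hence $h_i\ge cu^{2j+1}$ on $E$.

Summing over $i$ gives $\sum_ih_i\ge c\tau$ on $E$. By \eqref{eq:hell} and Markov's inequality,
\[
\pi_n\big(E\cap\{q_n>e^{-c\tau}\pi_n\}\big)\le e^{-c\tau/2}\to0,
\]
which proves (ii). \qed

\end{document}
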